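# Metrically Well-Set Problems in the Calculus of Variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the minimizing sequences of $\int_\Omega W(\nabla u)\,dx$ under Dirichlet conditions approach the set of solutions in the norm of $W^{1,p}$. Here $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, and $W$ is continuous, of growth $p>1$, and possibly nonconvex. For scalar $u$ and a continuous boundary datum, this happens iff the convexified problem has a solution whose gradient is almost everywhere an extreme point of the convex envelope of $W$. It happens for all such data iff every face of the envelope has dimension $0$ or $n$. For vector-valued $u$ and affine data, the criterion is a constant rank condition, both for convex integrands and for a class of nonconvex ones.

**Key Words.** Well-posedness, Nonconvex variational problems, Minimizing sequences, Differential inclusions, Constant rank.

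**AMS Classification.** 49K40, 49J45, 90C31.

## 1. Introduction

Bednarczuk and Penot [1] call a minimization problem on a metric space *metrically well-set*, or *M-well-set*, when it has solutions and every minimizing sequence approaches the solution set. Tykhonov's notion forces uniqueness, and its extension by Furi and Vignoli [10] forces compactness. This notion forces neither. The concrete criteria given in [1] concern convex problems.

Our aim is to characterize this property for the classical problem in which convexity, uniqueness, and compactness all fail:

$$(\mathrm P)\qquad \text{minimize } I(u)=\int_\Omega W(\nabla u)\,dx\qquad\text{for } u\in g+W^{1,p}_0(\Omega;\mathbb R^N),$$

with the metric $d(u,v)=\|\nabla u-\nabla v\|_p$. Take for instance $N=1$, $W(\xi)=(|\xi|^2-1)^2$, and $g=0$. Minimizing sequences may oscillate and have no convergent subsequence. Such a problem is usually regarded as ill-posed and is studied in the weak topology. We show that it is M-well-set for the norm, with any continuous boundary datum. In contrast, some convex problems with a unique solution are not.

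The distinction lies in the faces of the convex envelope $V$ of $W$. Suppose that $\Omega\subset\mathbb R^n$ is bounded and Lipschitz and that $W$ is continuous with growth of order $p>1$. For $N=1$ and $g$ continuous on $\overline\Omega$, we prove that (P) is M-well-set iff the convexified problem has *one* solution whose gradient is almost everywhere an extreme point of $V$ (Theorem 4.4). The property therefore depends on $W$ only through $V$. It holds for all such $g$ iff every face of $V$ has dimension $0$ or $n$. If $W$ touches $V$ only at extreme points, it is equivalent to the mere existence of a solution.

For $N>1$ we treat data whose gradient stays inside one face, in particular all affine data. For convex $W$, and for nonconvex $W$ under an additional hypothesis, (P) is M-well-set iff that face satisfies a constant rank condition (Theorem 5.1). For example, almost isometric maps with prescribed strictly short boundary values are close in norm to exactly isometric ones. We do not treat general data for $N>1$, and we give no rates.

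Earlier work is mainly concerned with existence or with compactness. Existence in the scalar case was characterized by Cellina [4] and Friesecke [9] for affine data, and studied by Sychev [21] and Zagatti [24] for general data. Visintin [23] showed that extremality of a weak limit yields strong convergence; see also [5] and the recent paper [2]. These convergence results do not cover sequences which keep oscillating. Convex integration and the Baire method [7], [14] start from functions which satisfy a relaxed constraint exactly, and a minimizing sequence need not do so. Closest to our question are the norm estimates of [15] for prescribed Jacobians when $p<n$, and the generation of Young measures by exact solutions in [22]. From the latter we borrow the scheme of truncating first and using convex integration afterwards.

Section 2 contains preliminaries. In Section 3 we extend, for $p>1$, Müller's sharp truncation theorem [17] to gradients subject to any linear constraint of constant rank. Section 4 treats scalar problems. There we describe the set of relaxed solutions by a translation argument of the kind used by Lledos [16] to prove uniqueness when $V$ is affine on no open set. Section 5 treats systems and perturbations of the data.

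## 2. Faces and Minimizing Sequences

Throughout, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $1<p<\infty$, $\mathbb M=\mathbb R^{N\times n}$, and $W:\mathbb M\to\mathbb R$ is continuous with

$$c|\xi|^p-C\le W(\xi)\le C(1+|\xi|^p)\tag{2.1}$$

for some $c,C>0$. Its convex envelope $V$ satisfies the same bounds. For $g\in W^{1,p}(\Omega;\mathbb R^N)$ we set
$$\mathcal A=g+W_0^{1,p}(\Omega;\mathbb R^N),\qquad m=\inf_{\mathcal A}I,\qquad J(u)=\int_\Omega V(\nabla u)\,dx.$$
Let $S$ and $R$ be the sets of minimizers of $I$ and $J$ on $\mathcal A$. The set $R$ is nonempty, bounded, closed, and convex. Problem (P) is M-well-set if $S\ne\emptyset$ and $d(u_k,S)\to0$ whenever $u_k\in\mathcal A$ and $I(u_k)\to m$. It suffices to check this along a subsequence of each minimizing sequence.

**Definition 2.1.** The *face* $F(\xi)$ of $V$ at $\xi$ is the projection on $\mathbb M$ of the smallest face of the epigraph of $V$ containing $(\xi,V(\xi))$. The point $\xi$ is *extreme* if $F(\xi)=\{\xi\}$. The *contact set* of a face $F$ is $K_F=\{\eta\in F:W(\eta)=V(\eta)\}$. The *direction space* of a convex set $F$ is the span of $F-F$.

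We use the following elementary facts.

- The set $F(\xi)$ is compact and convex, contains $\xi$ in its relative interior, and $V$ is affine on it.
- If $\eta\in F(\xi)$, then $F(\eta)\subset F(\xi)$, with equality when $\eta$ is relatively interior.
- The extreme points of a face are extreme in the above sense. At such points $W=V$, since the convex hull of the epigraph of $W$ is closed.

Moreover, a probability measure on a finite-dimensional closed convex set is carried by the smallest face containing its barycenter. Hence, for a probability measure $\nu$ on $\mathbb M$ with barycenter $\xi$,

$$\int V\,d\nu=V(\xi)\quad\Longrightarrow\quad \nu(F(\xi))=1.\tag{2.2}$$

We also need the *relaxation theorem* [6, Chapter 9]. If $f(x,\xi)$ is a Carathéodory function satisfying (2.1), then every $u\in\mathcal A$ is the weak limit of a sequence $(u_k)$ in $\mathcal A$ with $\int f(x,\nabla u_k)\to\int f^{qc}(x,\nabla u)$. Here $f^{qc}$ is the quasiconvex envelope in $\xi$, which is the convex envelope when $N=1$. The function $W^{qc}$ is continuous and $V\le W^{qc}\le W$. In particular, $m=\min_{\mathcal A}J$ when $N=1$. Whenever this equality holds,
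$$S=\{u\in R:W(\nabla u)=V(\nabla u)\text{ a.e.}\}.$$

The next lemma is a standard application of Young measures (see [18]) and contains the argument of [23].

**Lemma 2.2.** *Suppose $m=\min_{\mathcal A}J$. Every minimizing sequence has a subsequence $(u_k)$ which converges weakly to some $u\in R$ and has the following properties:*

(a) *$(|\nabla u_k|^p)$ is equi-integrable.*

(b) *$\nabla u_k\to\nabla u$ in $L^p$ on the set where $\nabla u$ is extreme.*

(c) *If $F$ is a face and $\nabla u\in F$ a.e. on $E$, then $\operatorname{dist}(\nabla u_k,K_F)\to0$ in $L^p(E)$.*

*Proof.* We may suppose that $u_k\rightharpoonup u\in\mathcal A$ and that $(\nabla u_k)$ generates a Young measure $(\nu_x)$, with barycenter $\nabla u(x)$. Then
$$m=\lim I(u_k)\ge\int_\Omega\langle\nu_x,W\rangle\,dx\ge\int_\Omega\langle\nu_x,V\rangle\,dx\ge J(u)\ge m,$$
so equality holds throughout and $u\in R$. Equality in the first inequality implies that $(W(\nabla u_k))$ is equi-integrable, which gives (a). The other equalities and (2.2) show that $\nu_x$ is carried by the contact set of $F(\nabla u(x))$. Together with (a), this gives (b) and (c). □

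## 3. Truncation Within a Face

**Definition 3.1.** A subspace $L$ of $\mathbb M$ has *constant rank* if the dimension of
$$L_\omega=\{a\in\mathbb R^N:a\otimes\omega\in L\}$$
is the same for all $\omega\in\mathbb R^n\setminus\{0\}$.

For $N=1$ the only such subspaces are $\{0\}$ and $\mathbb R^n$.

When $L=\mathbb M$ the following result is a form of Müller's theorem [17]. Gallenmüller [11] treated constraints having a potential of order one or two. We use the projection of Fonseca and Müller [8] and the potential of Raiţă [19], whose order may be larger. The order is handled by subtracting Taylor polynomials before mollifying.

**Theorem 3.2.** *Let $F\subset\mathbb M$ be a compact convex set whose direction space $L$ has constant rank. Let $U$ be bounded and open, let $u_k\rightharpoonup u$ in $W^{1,p}(U;\mathbb R^N)$, and suppose $\operatorname{dist}(\nabla u_k,F)\to0$ in $L^p(U)$. Let $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$. Then there are maps $v_k$ such that $v_k-u$ is Lipschitz and supported in $\operatorname{supp}\chi$, $\nabla v_k$ lies a.e. in the affine hull of $F$, and*
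$$\|\operatorname{dist}(\nabla v_k,F)\|_\infty\to0,\qquad \|\nabla v_k-\chi\nabla u_k-(1-\chi)\nabla u\|_p\to0 .$$

*Proof.* By convexity $\nabla u\in F$ a.e. Subtracting a linear map and rescaling, we may suppose that $0\in F\subset L$ and $\overline U\subset(0,2\pi)^n$. Functions with compact support in $U$ are extended periodically.

*Step 1: the operators.* Let $\Gamma$ be the orthogonal projection onto $L^\perp$. Put $A(\omega)a=\Gamma(a\otimes\omega)$ and $G(\omega)=A(\omega)^TA(\omega)$. For $\omega\neq0$, the matrix $G(\omega)$ has kernel $L_\omega$ and a fixed rank $r$. Let $e_j(\omega)$ be the $j$th elementary symmetric function of its eigenvalues, and let $P(\omega)$ be the orthogonal projection onto $L_\omega$. Then $e_r(\omega)>0$, and diagonalization gives
$$e_r(\omega)P(\omega)=\sum_{j=0}^r(-1)^je_{r-j}(\omega)G(\omega)^j .$$
The right side is a homogeneous polynomial of degree $2r$. It is thus the Fourier symbol of a real differential operator $\mathcal B$. The operator $\nabla\mathcal B$ is homogeneous of order $l=2r+1$ and takes its values in $L$.

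Define periodic Fourier multipliers, vanishing at $\omega=0$, by
$$\Pi(\omega)\xi=\frac{(P(\omega)\xi\omega)\otimes\omega}{|\omega|^2},\qquad \Phi(\omega)\xi=\frac{-i\,\xi\omega}{e_r(\omega)|\omega|^2},$$
$$T(\omega)\xi=\big[(G(\omega)+|\omega|^2P(\omega))^{-1}A(\omega)^T\xi\big]\otimes\omega .$$
Comparing symbols, we find for periodic $w$ and $z$
$$\nabla w-\Pi\nabla w=T\Gamma\nabla w,\qquad \Pi z=\nabla\mathcal B\Phi z.\tag{3.1}$$
These symbols are smooth away from $0$ and homogeneous, of degree $0$ for $\Pi$ and $T$ and of degree $-l$ for $\Phi$. By the multiplier theorem (see [8], [20]), $\Pi$ and $T$ are bounded on $L^s$, and $\Phi$ is bounded from $L^s$ to $W^{l,s}$, for $1<s<\infty$. Also, $Tz$ is smooth on any open set where $z$ vanishes.

*Step 2: potentials.* Choose $\zeta\in C_c^\infty(U)$ equal to $1$ on an open set $U'\supset\operatorname{supp}\chi$. Let $y_k(x)$ be the point of $F$ nearest to $\nabla u_k(x)$, and set
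$$z=\nabla(\zeta u),\qquad z_k=\zeta y_k+u\otimes\nabla\zeta,\qquad H=T\Gamma z .$$
The sequence $(z_k)$ is bounded in $L^\infty$ and converges weakly to $z$, and $z_k-\nabla(\zeta u_k)\to0$ in $L^p$. Moreover $\Gamma z_k=\Gamma z=\Gamma(u\otimes\nabla\zeta)$, so $H$ is smooth on $U'$.

Fix $q>\max(n,p)$ and put $\varphi=\Phi z$, $\varphi_k=\Phi z_k$, and $Y_k=H+\nabla\mathcal B\varphi_k$. The sequence $(\varphi_k)$ converges to $\varphi$ weakly in $W^{l,q}$, hence strongly in $C^{l-1}$. By (3.1), $H+\nabla\mathcal B\varphi=\nabla u$ on $U'$, and
$$z_k-Y_k=(\mathrm{Id}-\Pi-T\Gamma)(z_k-\nabla(\zeta u_k)).$$
Thus $\beta_k=|Y_k-z_k|$ tends to $0$ in $L^p$. Note that $z_k=y_k\in F$ on $U'$.

*Step 3: removal of the bad set.* Let $\Lambda>1$ and $\delta,\gamma\in(0,1)$. Below, $C$ does not depend on $k,\Lambda,\delta,\gamma$. With $\mathcal M$ the uncentered maximal operator, let
$$E_k=\{\mathcal M(|D^l\varphi_k|^q)>\Lambda^q\}\cup\{\mathcal M\beta_k>\gamma\}.$$
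This set is open and periodic, and its measure in a period cell is at most $C\Lambda^{-q}+o(1)$ as $k\to\infty$. We take $\Lambda$ and $k$ so large that its complement is nonempty.

Take a Whitney partition of unity $(\theta_j)$ on $E_k$ [20]. The supports lie in cubes $Q_j\subset E_k$ of side $d_j\le C$ with bounded overlap, and $|D^s\theta_j|\le Cd_j^{-s}$ for $s\le l$. The $d_j$-neighborhood of $Q_j$ lies in a ball $B_j$ of radius $Cd_j$ which meets the complement of $E_k$. The means of $|D^l\varphi_k|^q$ and $\beta_k$ over $B_j$ are therefore at most $\Lambda^q$ and $\gamma$.

Let $\pi_j$ be the Taylor polynomial of $\varphi_k$ of degree $l-1$ at the center of $Q_j$. Let $\rho_j\geq0$ be a standard mollifier of radius $\delta d_j$, and set
$$\psi_j=\rho_j*(\varphi_k-\pi_j)-(\varphi_k-\pi_j),\qquad \psi=\sum_j\theta_j\psi_j .$$
Put $\alpha=1-n/q$. For $s\le l-1$, Morrey's inequality bounds the $\alpha$-Hölder seminorm of $D^s(\varphi_k-\pi_j)$ on $B_j$ by $C\Lambda d_j^{\,l-s-\alpha}$. Hence
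$$|D^s\psi_j|\le C\Lambda\delta^\alpha d_j^{\,l-s}\quad\text{on }Q_j\qquad(s\le l-1).$$
Also $\int_{Q_j}|D^l\psi_j|^q\le C\Lambda^q|Q_j|$. So the series converges locally in $W^{l,q}$, we have $\|\psi\|_{C^{l-1}}\le C\Lambda\delta^\alpha$, and $D^l\psi=0$ a.e. outside $E_k$.

Since $\nabla\mathcal B\pi_j=0$, Leibniz's rule gives on $E_k$
$$Y_k+\nabla\mathcal B\psi=\sum_j\theta_j\,(\rho_j*Y_k+H-\rho_j*H)+O(\Lambda\delta^\alpha).$$
For small $\delta$, at points of $Q_j\cap\operatorname{supp}\chi$ we have
$$\rho_j*z_k\in F,\qquad |\rho_j*(Y_k-z_k)|\le C\delta^{-n}\gamma,\qquad |H-\rho_j*H|\le C\delta .$$
Outside $E_k$ we have $\beta_k\le\gamma$ a.e. As $F$ is convex, it follows that
$$\operatorname{dist}(Y_k+\nabla\mathcal B\psi,F)\le C\varepsilon\quad\text{a.e. on }\operatorname{supp}\chi,\qquad \varepsilon:=\Lambda\delta^\alpha+\delta^{-n}\gamma .$$

*Step 4: cutting off.* Let $v=u+\mathcal B\big(\chi(\varphi_k-\varphi+\psi)\big)$. Then $\nabla v\in L$ and, uniformly on $U$,
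$$\nabla v=(1-\chi)\nabla u+\chi(Y_k+\nabla\mathcal B\psi)+O(\Lambda\delta^\alpha)+o(1).$$
So $\operatorname{dist}(\nabla v,F)\le C\varepsilon+o(1)$. The quantity $|\nabla v-\chi y_k-(1-\chi)\nabla u|$ satisfies the same bound outside $E_k$, and is at most $\operatorname{diam}F+C\varepsilon+o(1)$ on $E_k$. Recall that $y_k-\nabla u_k\to0$ in $L^p$. Choosing $\Lambda$ large, then $\delta$ small, then $\gamma$ small, we conclude by a diagonal argument. □

## 4. Well-Set Scalar Problems and Their Characterizations

In this section $N=1$ and $g\in W^{1,p}(\Omega)\cap C(\overline\Omega)$.

We use two consequences of (2.1) from De Giorgi's theory. First, a minimizer of $\int V(\nabla u)$ in the ball $B_2$, for its own boundary values, has a Hölder norm on $B_1$ bounded in terms of its $W^{1,p}(B_2)$ norm [12, Chapter 7]. Second, every $u\in R$ is continuous on $\overline\Omega$ and equals $g$ on $\partial\Omega$ [12], [25].

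It follows that every $u\in R$ is differentiable a.e. in the classical sense (compare [3], [21]). Indeed, for almost every $x$ the functions $(u(x+ry)-u(x))/r$ converge to $\nabla u(x)\cdot y$ in $W^{1,p}(B_2)$ as $r\to0$. They are minimizers, so the convergence is uniform on $B_1$.

The first lemma is the pyramid construction of [4], [9], in the form used in [21], [24].

**Lemma 4.1.** *Let $v$ be continuous and of class $W^{1,p}$ near $x_0$, and differentiable at $x_0$. Let $Z\subset\mathbb R^n$ be finite with $\nabla v(x_0)\in\operatorname{int}\operatorname{conv}Z$. Then there are $c_1,c_2>0$ and, for arbitrarily small $r>0$, an open set $D$ and a function $\varphi\in W^{1,p}_0(D)$ such that*
$$B(x_0,c_1r)\subset D\subset B(x_0,c_2r),\quad |\partial D|=0,\quad \varphi>0\text{ on }D,\quad \nabla(v+\varphi)\in Z\text{ a.e. on }D .$$

*Proof.* On a small ball $B$ around $x_0$, the function
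$$f(x)=v(x)-v(x_0)-\min_{z\in Z}z\cdot(x-x_0)$$
lies between two positive multiples of $|x-x_0|$. Take $D=\{x\in B:f(x)<r\}$ and $\varphi=r-f$, avoiding the countably many $r$ for which $\{f=r\}$ has positive measure. □

We need to reach the contact set at a small cost in norm, even near contact points which are not extreme.

**Lemma 4.2.** *Let $F\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $K\subset F$ be a Borel set containing the extreme points of $F$. Let $U$ be bounded and open, and let $v\in W^{1,p}(U)$ satisfy $\nabla v\in\operatorname{int}F$ a.e. For $0<t<1$ put*
$$E_t=\{x\in U:\nabla v(x)\notin(1-t)K+t\operatorname{int}F\}.$$
*Then there is $\varphi\in W_0^{1,p}(U)$ with $\nabla(v+\varphi)\in K$ a.e. and*
$$\|\nabla\varphi\|_1\le(|E_t|+9t|U|)\operatorname{diam}F .$$

*Proof.* The function $v$ is locally Lipschitz. Let $x\notin E_t$ be a point of differentiability and a Lebesgue point of $\nabla v$, with $\xi=\nabla v(x)\notin K$. Write $\xi=(1-t)\eta+tb$ with $\eta\in K$ and $b\in\operatorname{int}F$. Then $e=|b-\eta|>0$.

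Let $Z$ consist of $\eta$ and the vertices of a simplex which lies in $B(b,e/2)\cap\operatorname{int}F$ and has $b$ in its interior. Then $\xi\in\operatorname{int}\operatorname{conv}Z$. Take $D$ and $\varphi$ from Lemma 4.1, with $D\subset U$ so small that the mean of $|\nabla v-\xi|$ over $D$ is at most $te/2$.

Let $\mu$ be the proportion of $D$ on which $\nabla(v+\varphi)\ne\eta$. Since $\int_D\nabla\varphi=0$, the mean of $\nabla(v+\varphi)-\eta$ over $D$ has norm at most $3te/2$. Its component along $(b-\eta)/e$ is at least $\mu e/2$. Hence $\mu\le3t$, and the triangle inequality gives
$$\int_D|\nabla\varphi|\le5t|D|\operatorname{diam}F .$$

By Vitali's covering theorem, countably many disjoint sets $D$ of this kind cover almost all such points $x$. Adding the corresponding functions $\varphi$ to $v$, we get $v_1$ with
$$\|\nabla v_1-\nabla v\|_1\le5t|U|\operatorname{diam}F .$$
The set $E=\{\nabla v_1\notin K\}$ has measure at most $|E_t|+3t|U|$, and $\nabla v_1\in\operatorname{int}F$ a.e. on $E$.

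Every interior point of $F$ is interior to the convex hull of finitely many extreme points. Apply Lemma 4.1 and Vitali's theorem again, now to $v_1$ on $E$, with such sets $Z$. Keep the sets $D$ inside an open subset of $U$ which contains $E$ and has measure at most $|E|+t|U|$. The resulting gradient lies in $K$ a.e., and the additional cost is at most $(|E_t|+4t|U|)\operatorname{diam}F$. □

Let us now describe $R$. Consider the open set
$$O=\{x\in\Omega:u(x)\neq v(x)\text{ for some }u,v\in R\},$$
and denote its components by $O_i$. All members of $R$ have the same gradient a.e. outside $O$. The difference of two of them is continuous and vanishes on $\partial O_i$, so its restriction belongs to $W_0^{1,p}(O_i)$.

**Proposition 4.3.** *There are faces $F_i$ of dimension $n$ with the following properties:*

(a) *Every $u\in R$ satisfies $\nabla u\in F_i$ a.e. on $O_i$.*

(b) *If $u\in R$, $\varphi_i\in W_0^{1,p}(O_i)$, and $\nabla(u+\varphi_i)\in F_i$ a.e. on $O_i$, then $u+\sum_i\varphi_i\in R$. Moreover, with $C$ depending only on* (2.1),
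$$\int_{O_i}|\nabla(u+\varphi_i)|^p\le C\int_{O_i}(1+|\nabla u|^p).\tag{4.1}$$

(c) *There is $\hat u\in R$ whose gradient, on each compact subset of each $O_i$, stays a.e. in a compact subset of $\operatorname{int}F_i$.*

(d) *Every $u\in R$ satisfies $\dim F(\nabla u)<n$ a.e. outside $O$.*

*Proof.* (a) Let $(u_j)_{j\ge1}$ be dense in $R$ and put $\bar u=\sum2^{-j}u_j\in R$. Since $J(\bar u)=\sum2^{-j}J(u_j)$, (2.2) gives $\nabla u_j\in F(\nabla\bar u)$ a.e. Faces are closed, so
$$\nabla u(x)\in F(\nabla\bar u(x))\quad\text{a.e., for every }u\in R.\tag{4.2}$$
We show that $F(\nabla\bar u(\cdot))$ is a.e. constant near each $x_0\in O$.

Choose $u\in R$ with $u(x_0)\neq\bar u(x_0)$. The two cases being symmetric, suppose that $u-\bar u>3\tau>0$ on a ball $B$ around $x_0$. The set $\Omega'=\{u-\bar u>\tau/2\}$ is relatively compact in $\Omega$. For all small $h$, the function $\bar u_h=\bar u(\cdot+h)+2\tau$ is defined on $\Omega'$ and satisfies
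$$\bar u+\tau<\bar u_h<\bar u+3\tau .$$
Thus $\varphi=(u-\bar u_h)^+$ has compact support in $\Omega'$ and is positive on $B$.

By translation invariance, $\bar u_h$ is a minimizer on $\Omega'$ for its own boundary values. Comparing it with $\bar u_h+\varphi$, we get
$$\int_{\{\varphi>0\}}V(\nabla\bar u_h)\le\int_{\{\varphi>0\}}V(\nabla u).$$
This says that $J(u-\varphi)\le J(u)$, so $u-\varphi\in R$. By (4.2),
$$\nabla\bar u(x+h)\in F(\nabla\bar u(x))\quad\text{for a.e. }x\in B .$$
By Fubini's theorem, $F(\nabla\bar u(y))\subset F(\nabla\bar u(x))$ for almost all pairs $(x,y)$ near $(x_0,x_0)$. Exchanging $x$ and $y$ gives equality.

Hence $F(\nabla\bar u)$ equals a fixed face $F_i$ a.e. on $O_i$, and (4.2) gives (a). Some difference of members of $R$ is a nonzero element of $W^{1,p}_0(O_i)$. Its gradient lies in the direction space of $F_i$. No directional derivative of such a function vanishes identically, so $\dim F_i=n$.

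(b) Since $V$ is affine on $F_i$ and $\int\nabla\varphi_i=0$, we have $\int_{O_i}V(\nabla(u+\varphi_i))=\int_{O_i}V(\nabla u)$. With (2.1) this gives (4.1). So the series converges in $W^{1,p}_0(\Omega)$, and adding it does not change $J$.

(c) Given $x_0\in O_i$, choose $u,v\in R$ and an affine function $a$ with slope in $\operatorname{int}F_i$ such that $v(x_0)<a(x_0)<u(x_0)$. By (b), adding $\min\{(a-v)^+,(u-v)^+\}$ to $v$ on $O_i$ yields a member of $R$. It equals $a$ on a neighborhood of $x_0$. Countably many of these neighborhoods cover $O$. Take for $\hat u$ a convex combination, with positive weights, of the corresponding members of $R$.

(d) Suppose $u$ is differentiable at $x_0$ and $F=F(\nabla u(x_0))$ has dimension $n$. Apply Lemma 4.1 with $Z\subset F$. The affine function $\ell$ which equals $V$ on $F$ is a minorant of $V$, so
$$\int_DV(\nabla(u+\varphi))=\int_D\ell(\nabla u)\le\int_DV(\nabla u).$$
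Therefore $u+\varphi\in R$. As $\varphi(x_0)>0$, we get $x_0\in O$. □

**Theorem 4.4.** *Let $N=1$ and $g\in W^{1,p}(\Omega)\cap C(\overline\Omega)$. The following assertions are equivalent:*

(a) (P) *is M-well-set.*

(b) *The problem of minimizing $J$ on $\mathcal A$ is M-well-set.*

(c) *For some $u\in R$, the point $\nabla u(x)$ is extreme for a.e. $x\in\Omega$.*

(d) *For some $u\in R$, $\dim F(\nabla u(x))\in\{0,n\}$ for a.e. $x\in\Omega$.*

(e) *The common gradient of the members of $R$ is extreme a.e. outside $O$.*

*Proof.* Clearly (c) implies (d), and (d) implies (e) by Proposition 4.3(d). If (e) holds, apply Lemma 4.2 to $\hat u$ on each $O_i$, with $K$ the set of extreme points of $F_i$. Proposition 4.3(b) then gives (c).

It remains to prove that (a) and (e) are equivalent. Since (e) depends only on $V$, the case $W=V$ then covers (b).

(a) ⇒ (e) Suppose (e) fails. Fix $u\in R$ and set
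$$\theta(x,\xi)=1_{\Omega\setminus O}(x)\min\{1,|\xi-\nabla u(x)|\},\qquad f_k=W-\theta/k .$$
The function
$$\gamma(x)=\inf_{k\ge1}k\,[V(\nabla u(x))-f_k^{qc}(x,\nabla u(x))]$$
is measurable with values in $[0,1]$. Write $\nabla u(x)=\sum\lambda_j\eta_j$ as a convex combination of extreme points of its face. Since $\sum\lambda_jW(\eta_j)=V(\nabla u(x))$, we have $\gamma(x)\ge\sum\lambda_j\theta(x,\eta_j)$. This is positive when $x\notin O$ and $\nabla u(x)$ is not extreme. Thus $2\kappa:=\int\gamma>0$.

By the relaxation theorem there are $u_k\in\mathcal A$ with
$$I(u_k)-\frac1k\int_\Omega\theta(x,\nabla u_k)\le m-\frac\kappa k .$$
Then $I(u_k)\le m+|\Omega|/k$, so $(u_k)$ is minimizing. Since $I(u_k)\ge m$, we also have $\int\theta(x,\nabla u_k)\ge\kappa$. Every $s\in S$ has gradient $\nabla u$ a.e. outside $O$, so $\|\nabla u_k-\nabla s\|_1\ge\kappa$. Hence (a) fails.

(e) ⇒ (a) Let $(u_k)$ and $u$ be as in Lemma 2.2. Then $\nabla u_k\to\nabla u$ in $L^p(\Omega\setminus O)$. With $K_i=K_{F_i}$, we also have $\operatorname{dist}(\nabla u_k,K_i)\to0$ in $L^p(O_i)$ for each $i$.

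Fix $i$, $t\in(0,1)$, and $\chi\in C_c^\infty(O_i)$ with $0\le\chi\le1$. Let $v_k$ be given by Theorem 3.2 on $O_i$, and put
$$w_k=(1-t)v_k+t\hat u\in u+W^{1,p}_0(O_i).$$
There is $\rho>0$ such that $B(\nabla\hat u,\rho)\subset\operatorname{int}F_i$ a.e. on $\operatorname{supp}\chi$. Outside this support $v_k=u$. So for large $k$ we have $\nabla w_k\in\operatorname{int}F_i$ a.e. on $O_i$.

On $\{\chi=1\}$ we have $\operatorname{dist}(\nabla v_k,K_i)\to0$ in measure. Where this distance is less than $t\rho$, we have $\nabla w_k\in(1-t)K_i+t\operatorname{int}F_i$. Lemma 4.2 therefore gives $\tilde w_k\in u+W_0^{1,p}(O_i)$ with $\nabla\tilde w_k\in K_i$ a.e. and
$$\limsup_k\|\nabla\tilde w_k-\nabla u_k\|_{L^1(O_i)}\le\big(2|O_i\cap\{\chi<1\}|+10t|O_i|\big)\operatorname{diam}F_i .$$
The right side can be made arbitrarily small. By a diagonal argument and equi-integrability, there are $\varphi_{i,k}\in W_0^{1,p}(O_i)$ with
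$$\nabla(u+\varphi_{i,k})\in K_i\ \text{ a.e. on }O_i,\qquad \|\nabla(u+\varphi_{i,k})-\nabla u_k\|_{L^p(O_i)}\to0 .$$

By Proposition 4.3(b), $s_k=u+\sum_i\varphi_{i,k}$ belongs to $R$. We have $W(\nabla s_k)=V(\nabla s_k)$ a.e., on $O$ by construction and outside $O$ by (e). So $s_k\in S$. By (4.1) and equi-integrability, the integral of $|\nabla s_k-\nabla u_k|^p$ over $\bigcup_{i>j}O_i$ tends to $0$ as $j\to\infty$, uniformly in $k$. Therefore $d(u_k,s_k)\to0$. □

**Corollary 4.5.** *Let $N=1$.*

(a) *If $g$ is affine with gradient $\xi$, then* (P) *is M-well-set iff $\dim F(\xi)\in\{0,n\}$.*

(b) (P) *is M-well-set for every $g\in W^{1,p}(\Omega)\cap C(\overline\Omega)$ iff every face of $V$ has dimension $0$ or $n$.*

(c) *Suppose $W=V$ only at extreme points. Then, for each such $g$,* (P) *is M-well-set iff it has a solution.*

*Proof.* In case (a), Jensen's inequality shows that $g\in R$, and (2.2) shows that $\nabla u\in F(\xi)$ a.e. for every $u\in R$. If $\dim F(\xi)<n$, a directional derivative of $u-g$ vanishes, so $R=\{g\}$. Assertions (a) and (b) now follow from Theorem 4.4(d). Assertion (c) follows from Theorem 4.4(c). □

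**Example 4.6.** Let $W(\xi)=(|\xi|^2-1)^2$ and $p=4$. The faces of $V$ are the unit ball and single points, so (P) is M-well-set for every datum of this section. For $g=0$ the solutions are the functions with $|\nabla u|=1$ a.e. and zero boundary values. Some of them are arbitrarily small in the uniform norm. So $S$ is not compact, and (P) is not well-posed in the sense of [10].

**Example 4.7.** Let $n=p=2$ and $W(\xi)=\operatorname{dist}(\xi,[-1,1]^2)^2$. For $g(x)=x_1$ the face is a segment. This convex problem has a unique solution and is not M-well-set. For $g=0$ uniqueness is lost, but the problem is M-well-set.

## 5. Constant Rank and Well-Posedness of Systems

The alternative "$0$ or $n$" is the scalar case of Definition 3.1. We now let $N$ be arbitrary.

**Theorem 5.1.** *Let $F$ be a face of $V$ with direction space $L$. Suppose that $\nabla g$ lies a.e. in a compact subset of the relative interior of $F$, and that one of the following conditions holds:*

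(i) *$W=V$ on $F$.*

(ii) *$W^{qc}=V$ on $F$, and every point of $K_F$ is extreme.*

*Then* (P) *is M-well-set iff $L$ has constant rank.*

For convex $W$ and affine $g$, the hypotheses always hold with $F=F(\nabla g)$. The necessity proof below uses plane waves, as does the necessity of constant rank for $L^p$ estimates in [13]. The use of points of continuity in case (ii) follows Kirchheim [14].

*Proof.* The mean of $\nabla u$ is the same for all $u\in\mathcal A$, and it lies in the relative interior of $F$. Jensen's inequality and (2.2) give
$$R=\{u\in\mathcal A:\nabla u\in F\text{ a.e.}\}.$$
In both cases $W^{qc}=V$ on $F$. By the relaxation theorem, $m=\min_{\mathcal A}J$, and every member of $R$ is the weak limit of a minimizing sequence.

*Sufficiency.* Let $(u_k)$ and $u$ be as in Lemma 2.2, and let $v_k$ be given by Theorem 3.2 on $\Omega$. For fixed $t\in(0,1)$ and large $k$, we have $(1-t)v_k+tg\in R$. Letting $t$ and $|\{\chi<1\}|$ tend to $0$, we conclude that
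$$d(u_k,R)\to0\quad\text{for every minimizing sequence }(u_k).\tag{5.1}$$
In case (i), $R=S$ and we are done.

In case (ii) we first show that $S$ is weakly dense in $R$. In the weak topology $R$ is compact and metrizable, and $u\mapsto\|\nabla u\|_p$ is lower semicontinuous. This function therefore has a dense set of continuity points. Let $u$ be one of them, and take a minimizing sequence $u_k\rightharpoonup u$. By (5.1) there are $r_k\in R$ with $d(u_k,r_k)\to0$. Then $r_k\rightharpoonup u$ and the norms converge, so $r_k\to u$ by uniform convexity. Hence $u_k\to u$ in norm, and $u\in S$.

Next, for every $\varepsilon>0$ there is $\delta>0$ with the following property: if a probability measure $\nu$ on $F$ has barycenter $\xi$ and $\operatorname{dist}(\xi,K_F)\le\delta$, then $\int|\eta-\xi|^p\,d\nu(\eta)\le\varepsilon$. Otherwise, by compactness, a point of $K_F$ would be the barycenter of a measure on $F$ other than a Dirac mass, contradicting extremality.

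Given $r\in R$, take $s_j\in S$ with $s_j\rightharpoonup r$, and apply this property to a Young measure of $(\nabla s_j)$. We obtain
$$d(r,S)^p\le\varepsilon|\Omega|+(\operatorname{diam}F)^p\,|\{\operatorname{dist}(\nabla r,K_F)>\delta\}| .$$
Now let $(u_k)$ be any minimizing sequence, and take $r_k\in R$ with $d(u_k,r_k)\to0$. By Lemma 2.2(c), $\operatorname{dist}(\nabla r_k,K_F)\to0$ in measure. Thus $d(r_k,S)\to0$, and so $d(u_k,S)\to0$.

*Necessity.* Suppose $L$ does not have constant rank. The unit vectors $\omega$ for which $\dim L_\omega$ is minimal form a dense open subset $\Sigma$ of the sphere. On $\Sigma$, the orthogonal projection $\Pi(\omega)$ onto $L_\omega\otimes\omega$ is continuous. Take a unit vector $\omega_0\notin\Sigma$ and $\omega_j\in\Sigma$ with $\omega_j\to\omega_0$. Since $\dim L_{\omega_0}>\dim L_{\omega_j}$, there is a unit vector $a_j\in L_{\omega_0}$ orthogonal to $L_{\omega_j}$.

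Fix a nonzero $\chi\in C_c^\infty(\Omega)$ so small that, a.e., $\nabla g+\eta\in F$ for all $\eta\in L$ with $|\eta|\le\|\chi\|_\infty$. Set
$$w_{j,\lambda}(x)=\lambda^{-1}\chi(x)\sin(\lambda\,\omega_j\cdot x)\,a_j .$$

The symbol $\Pi(\omega)$ defines an orthogonal projection $\Pi$ in $L^2(\mathbb R^n;\mathbb M)$. For every $r\in R$ it fixes $\nabla(r-g)$, extended by zero. As $\lambda\to\infty$, the Fourier transform of $\nabla w_{j,\lambda}$ concentrates in the directions $\pm\omega_j$. There the symbol is continuous and annihilates $a_j\otimes\omega_j$. Hence
$$\|\Pi\nabla w_{j,\lambda}\|_2\to0,\qquad \|\nabla w_{j,\lambda}\|_2\to\|\chi\|_2/\sqrt2 .$$
Choose $\lambda_j\ge j$ large and put $w_j=w_{j,\lambda_j}$. For all $r\in R$ we then have
$$\|\nabla(g+w_j)-\nabla r\|_2\ge\|\nabla w_j-\Pi\nabla w_j\|_2\ge\|\chi\|_2/2 .$$
These gradients are uniformly bounded, so $d(g+w_j,R)\ge\kappa$ for some $\kappa>0$.

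On the other hand, $a_j\otimes\omega_0\in L$, so $\operatorname{dist}(\nabla(g+w_j),F)\to0$ uniformly. Since $W^{qc}$ is continuous and is affine on $F$, we get $\int W^{qc}(\nabla(g+w_j))\to m$. The convex function $d(\cdot,R)$ is weakly lower semicontinuous. The relaxation theorem therefore provides a minimizing sequence at distance at least $\kappa/2$ from $R$. As $S\subset R$, (P) is not M-well-set. □

**Example 5.2.** Let $N\ge n$, $p=4$, and $W(\xi)=|\xi^T\xi-\mathrm{Id}|^2$. The zero set of $V$ is the face $F=\{\xi:\xi^T\xi\le\mathrm{Id}\}$, and $L=\mathbb M$. The contact set consists of the linear isometries, which are extreme. Splitting the singular values one at a time into $\pm1$ along rank-one lines shows that $W^{qc}=0$ on $F$. So (P) is M-well-set whenever $g$ has Lipschitz constant less than $1$. Explicitly, for each $\varepsilon>0$ there is $\delta>0$ such that every $u\in\mathcal A$ with $I(u)\le\delta$ is within distance $\varepsilon$ of some $s\in\mathcal A$ with $\nabla s^T\nabla s=\mathrm{Id}$ a.e.

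**Example 5.3.** Let $N=n\ge2$, $p=4$, $g=0$, and
$$W_1(\xi)=(|\xi|^2-1)^2+(\operatorname{tr}\xi)^2,\qquad W_2(\xi)=(|\xi|^2-1)^2+\xi_{11}^2 .$$
In each case $F(0)$ is the unit ball of a hyperplane which contains a rank-one matrix, and the contact set is its unit sphere. So (ii) holds. For $W_1$ we have $L_\omega=\omega^\perp$, and the problem is M-well-set. For $W_2$ the dimension of $L_\omega$ jumps where $\omega_1=0$. That problem is not M-well-set, although it has solutions, such as $\operatorname{dist}(\cdot,\partial\Omega)\,(0,\dots,0,1)$.

Finally, as in Section 3 of [1], the property yields stability in the sense of Hadamard. The following statement applies to all the well-set problems of Theorems 4.4 and 5.1.

**Corollary 5.4.** *Suppose that $m=\min_{\mathcal A}J$ and that* (P) *is M-well-set. Let $\varepsilon_k\to0$ and $g_k\to g$ in $W^{1,p}$. Let $W_k$ be continuous with $|W_k(\xi)-W(\xi)|\le\varepsilon_k(1+|\xi|^p)$. If $u_k$ is an $\varepsilon_k$-approximate solution of the problem with data $W_k,g_k$, then the $W^{1,p}$ distance from $u_k$ to $S$ tends to $0$.*

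*Proof.* Comparison with $s+g_k-g$, where $s\in S$, shows that $(u_k)$ is bounded and that $\limsup I(u_k)\le m$. Its weak cluster points lie in $\mathcal A$, so the proof of Lemma 2.2 shows that $(|\nabla u_k|^p)$ is equi-integrable. Hence $I(u_k-g_k+g)-I(u_k)\to0$. Thus $(u_k-g_k+g)$ is a minimizing sequence of (P), and it approaches $S$. □
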